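# Dual Averaging and Stabilized Mirror Descent: Falling Behind in the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization, due to Fang, Harvey, Portella and Friedlander, repairs online mirror descent (OMD) under dynamic learning rates by making it behave like dual averaging (DA). We show that this repair has an unavoidable price. On strongly convex costs, plain OMD has logarithmic regret. Already on an interval, DA and both stabilized forms of OMD have regret $\Omega(T^{1/3})$, for every strongly convex mirror map and every adaptive choice of non-increasing learning rates.

The same barrier holds for every algorithm that ignores the order of its subgradients, and we determine it exactly. For $\mu$-strongly convex costs on $[-1,1]$, the optimal regret of such algorithms is asymptotically $(9\pi^2T/(32\mu))^{1/3}$ if $T$ is known and $\frac32(T/\mu)^{1/3}$ if it is not. DA with one explicit mirror map attains both values. Finally, we show that restarting in $K$ epochs changes the optimal rate to $KT^{1/(2K+1)}$, and that the barrier persists for a single quadratic with noisy gradients.

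## 1 Introduction

In online convex optimization, a player repeatedly picks a point and then pays a convex cost. Its *regret* is the amount by which its total cost exceeds that of the best fixed point. Over $T$ rounds, the optimal regret is of order $\sqrt T$ for Lipschitz costs, and of order $\ln T$ if the costs are also strongly convex.

The two standard methods are online mirror descent (OMD) and dual averaging (DA). With a decreasing learning rate, OMD can have linear regret on problems where DA has regret $O(\sqrt T)$ (Orabona and Pál, 2018). Fang et al. (2020) removed this defect by *stabilization*, which pulls each iterate slightly toward the initial point. They proved that stabilized OMD satisfies the regret bounds of DA.

This paper asks how far those bounds can be improved when the costs are strongly convex. Fang et al. observe that permuting the subgradients changes the iterate of OMD but not that of DA. We call an algorithm with the latter property *order-invariant*, and we show that this property alone rules out logarithmic regret. Our results are the following.

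- With $\eta_t\propto t^{-2/3}$, DA and dual-stabilized OMD have regret $O(T^{1/3})$ on strongly convex costs in any dimension (Corollary 3).
- No order-invariant algorithm has a better rate. On an interval we find the optimal leading constants for known and for unknown horizon, and DA attains both (Theorem 7).
- The lower bound $\Omega(T^{1/3})$ holds for DA and for both stabilized methods even if the learning rates depend arbitrarily on the past (Theorem 10).
- If order may matter between $K$ epochs but not within them, the optimal regret is of order $KT^{1/(2K+1)}$. This interpolates between $T^{1/3}$ and $\ln T$ (Theorem 12).
- With noisy gradients of one fixed quadratic, the lower bound holds for randomized order-invariant algorithms too (Theorem 13).

## 2 Related work

Hazan et al. (2007) proved logarithmic regret for gradient descent on strongly convex costs, and Abernethy et al. (2008) showed that this is optimal. Several variants of the DA method of Nesterov (2009) also obtain fast rates. Xiao (2010) keeps a known strongly convex term without linearizing it. McMahan (2017) and Tao et al. (2021) center regularizers at past iterates. Juditsky and Nesterov (2014) restart the method, and Flammarion and Bach (2017) average its iterates.

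Each of these uses more than the unordered collection of subgradients of the costs. Our results show that some such addition is necessary. We know of no earlier lower bound for order-invariant algorithms on strongly convex costs beyond the $\Omega(\ln T)$ that holds for all algorithms.

The closest negative result is that of Jacobsen and Cutkosky (2022), who show that a class of algorithms guided by the gradient sum has poor *dynamic* regret. Our comparison point is fixed. A recent preprint (arXiv:2612.28764) characterizes natural-gradient learners that are invariant to the order of the *data*. That is a different property, because a subgradient also depends on the point at which it is taken.

We borrow several techniques.

- Theorem 2 follows the proof of Fang et al. but keeps a negative term. Keeping this term is standard for follow-the-regularized-leader (McMahan, 2017).
- Threshold adversaries appear in lower bounds for finite-state prediction (Meron and Feder, 2004).
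- Restarting from an average follows Hazan and Kale (2014) and Juditsky and Nesterov (2014).
- Section 9 uses a discrete form of the time-reversal argument of Föllmer (1985).

## 3 Formal definitions

Let $\mathcal X$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^n$, and let $\mu\in(0,1]$. In round $t$ the algorithm plays $x_t\in\mathcal X$ and receives $g_t\in\partial f_t(x_t)$, where $f_t$ is $\mu$-strongly convex and $\|g_t\|\le1$. All lower bounds are for $\mathcal X=[-1,1]$. For radius $r$ and subgradient bound $G\geq\mu r$, rescaling replaces $T/\mu$ by $G^4r^2T/\mu$ in bounds of the form $c(T/\mu)^{1/3}$.

Until Section 9, algorithms are deterministic, and $x_t$ is a function of $g_1,\dots,g_{t-1}$. Define

$$s_t:=-\sum_{i\le t}g_i,\qquad V_T(z):=\sum_{t=1}^T\Big(\langle g_t,x_t-z\rangle-\frac\mu2\|x_t-z\|^2\Big).$$

Strong convexity gives $\sum_{t\le T}(f_t(x_t)-f_t(z))\le V_T(z)$. Equality holds for the quadratics $f_t(x)=\langle g_t,x-x_t\rangle+\frac\mu2\|x-x_t\|^2$ used by Abernethy et al. (2008), which are $(1+2\mu)$-Lipschitz on $\mathcal X$. Thus the worst-case regret of an algorithm $\mathcal A$ is

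$$R_T=R_T(\mathcal A)=\sup\{V_T(z):z\in\mathcal X,\ \|g_1\|,\dots,\|g_T\|\le1\}.$$

A *mirror map* is a Legendre function $\Phi$, finite on $\mathcal X$, whose gradient maps the interior $\mathcal D$ of its domain onto $\mathbb R^n$. We write

$$\hat x:=\nabla\Phi(x),\qquad D_\Phi(z,x):=\Phi(z)-\Phi(x)-\langle\hat x,z-x\rangle,\qquad \Pi(\hat y):=\arg\min_{x\in\mathcal X}\big(\Phi(x)-\langle\hat y,x\rangle\big).$$

On an interval, $\Pi(\hat y)$ is the point $(\Phi')^{-1}(\hat y)$ clipped to $\mathcal X$.

> **Algorithm 1.** OMD, DA, and the dual- and primal-stabilized OMD of Fang et al.
>
> **Input:** $x_1\in\mathcal X\cap\mathcal D$ and $\eta_1\ge\eta_2\ge\dots>0$. Set $\gamma_t:=\eta_{t+1}/\eta_t$.
>
> In round $t$, play $x_t$, receive $g_t$, and apply one of these updates.
>
> **[OMD]** $x_{t+1}=\Pi(\hat x_t-\eta_tg_t)$.
>
> **[DA]** $x_{t+1}=\Pi(\hat y_{t+1})$, where $\hat y_{t+1}=\hat x_1+\eta_{t+1}s_t$.
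>
> **[DS-OMD]** $x_{t+1}=\Pi(\hat y_{t+1})$, where $\hat y_{t+1}=\gamma_t(\hat x_t-\eta_tg_t)+(1-\gamma_t)\hat x_1$.
>
> **[PS-OMD]** $x_{t+1}=\gamma_tw_{t+1}+(1-\gamma_t)x_1$, where $w_{t+1}=\Pi(\hat x_t-\eta_tg_t)$.

Throughout, $\beta_t:=1/\eta_t$, $\beta_0:=0$ and $b_t:=\beta_t-\beta_{t-1}\ge0$.

An algorithm is **order-invariant** if each $x_t$ is a symmetric function of $g_1,\dots,g_{t-1}$. No continuity or monotonicity is assumed. The class contains DA with any preset schedule, DA with rates computed from $\sum_i\|g_i\|^2$, and linearized follow-the-regularized-leader with any preset sequence of regularizers. When all $g_i\in\{-1,1\}$, an order-invariant algorithm satisfies

$$x_t=F_t(s_{t-1})\tag{1}$$

for some functions $F_t$, because $t$ and $s_{t-1}$ determine how often each sign has occurred.

## 4 OMD and DA on strongly convex costs

We first recall what is possible without stabilization.

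**Theorem 1** (Hazan et al., 2007). *OMD with $\Phi=\frac12\|\cdot\|^2$ and $\eta_t=1/(\mu t)$ has $R_T\le(1+\ln T)/(2\mu)$.*

For the same mirror map, Fang et al. bound the regret of DA and of stabilized OMD by

$$\frac12\sum_{t\le T}\eta_t+\frac{\|z-x_1\|^2}{2\eta_{T+1}}.$$

For $z\neq x_1$, this expression is $\Omega(\sqrt T)$ under every schedule. The next section shows that strong convexity cancels part of the second term. The sections after it show that the rest cannot be cancelled.

## 5 Upper bounds

### 5.1 An abstract regret bound

**Theorem 2** (Regret bound for DA and DS-OMD). *Let $\phi:=D_\Phi(\cdot,x_1)$ and*

$$\xi_t:=\max_{x\in\mathcal X}\big(\langle g_t,x_t-x\rangle-\beta_tD_\Phi(x,x_t)\big).$$

*For both DA and DS-OMD, and for all $z\in\mathcal X$,*

$$\sum_{t=1}^T\langle g_t,x_t-z\rangle\le\sum_{t=1}^T\xi_t+\sum_{t=1}^Tb_t\big(\phi(z)-\phi(x_t)\big).$$

**Proof.** Put $\hat y_1:=\hat x_1$ and $H_t(x):=\beta_t(\Phi(x)-\langle\hat y_t,x\rangle)$. Let $P_t(x):=\beta_tD_\Phi(x,x_t)$ for DS-OMD, and $P_t(x):=H_t(x)-H_t(x_t)$ for DA. In both cases Fact A.1 gives

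$$0\le\beta_tD_\Phi(x,x_t)\le P_t(x)\le H_t(x)-H_t(x_t)\qquad\forall x\in\mathcal X.$$

Both update rules say that $H_{t+1}$ and $P_t+\langle g_t,\cdot\rangle+b_{t+1}\phi$ differ by a constant. Therefore

$$\begin{aligned}P_{t+1}(z)&\le H_{t+1}(z)-H_{t+1}(x_{t+1})\\&=P_t(z)-P_t(x_{t+1})+\langle g_t,z-x_{t+1}\rangle+b_{t+1}\big(\phi(z)-\phi(x_{t+1})\big)\\&\le P_t(z)+\xi_t-\langle g_t,x_t-z\rangle+b_{t+1}\big(\phi(z)-\phi(x_{t+1})\big).\end{aligned}$$

The statement does not involve $\eta_{T+1}$, so we may take $b_{T+1}=0$. Now sum over $t\le T$, using $P_1(z)=b_1(\phi(z)-\phi(x_1))$ and $P_{T+1}(z)\ge0$. ∎

### 5.2 The Euclidean mirror map

**Corollary 3.** *Let $\Phi=\frac12\|\cdot\|^2$ and $\beta_t=\lambda t^{2/3}$. For DA and DS-OMD, and for all $z\in\mathcal X$,*

$$V_T(z)+\frac\mu4\sum_{t=1}^T\|x_t-z\|^2\le3T^{1/3}\Big(\frac1{2\lambda}+\frac{\lambda^2\|z-x_1\|^2}{\mu}\Big).$$

*For $\lambda=\mu^{1/3}/2$, the right side is at most $6(T/\mu)^{1/3}$.*

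**Proof.** Here $\xi_t\le\eta_t/2$. By convexity of $\phi$,

$$b_t\big(\phi(z)-\phi(x_t)\big)\le b_t\|z-x_1\|\,\|z-x_t\|\le\frac{b_t^2\|z-x_1\|^2}\mu+\frac\mu4\|z-x_t\|^2.$$

Apply Theorem 2 with $b_t\le\lambda t^{-1/3}$ and $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$. The last assertion uses $\|z-x_1\|\le2$. ∎

### 5.3 An optimal mirror map for the interval

Stabilization costs most when $z$ is far from $x_1$. It therefore pays to take smaller steps near such points. Define

$$h(u):=\frac{3u-u^3}{2},$$

an increasing bijection of $[-1,1]$ with $h'(u)=\frac32(1-u^2)$. Let $\Phi_\star(0)=0$, let $\Phi_\star'=h^{-1}$ on $[-1,1]$, and let $\Phi_\star'(x)=x$ elsewhere. Then $\Phi_\star$ is a $\frac23$-strongly convex mirror map.

We use two schedules of the form $\beta_t=\beta(t)$. The first is

$$\beta(t)=\tfrac32\mu^{1/3}t^{2/3}.\tag{2}$$

The second depends on $T$ and is given parametrically, for $\psi\in[0,\pi]$, by

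$$t=\frac T\pi(\psi-\sin\psi),\qquad\beta(t)=B(1-\cos\psi),\qquad B:=\Big(\frac{3\mu T^2}{2\pi^2}\Big)^{1/3}.\tag{3}$$

**Corollary 4.** *Fix $\mu$, and let $\mathcal X=[-1,1]$, $\Phi=\Phi_\star$ and $x_1=0$. Both DA and DS-OMD satisfy*

$$R_T\le c\,(T/\mu)^{1/3}+O(T^{2/9}),$$

*with $c=3/2$ under (2) and $c=(9\pi^2/32)^{1/3}$ under (3).*

**Proof.** Fix $z$ and write $d_t:=|x_t-z|$. The maximizer $x$ in the definition of $\xi_t$ has $|\hat x-\hat x_t|\le\eta_t$. Since $|h''|\le3$, we have $h'\le h'(\hat x_t)+3\eta_t$ between $\hat x_t$ and $\hat x$. The reciprocal of this quantity is thus a strong convexity constant for $\Phi_\star$ between $x_t$ and $x$. Hence

$$\begin{aligned}\xi_t&\le\tfrac34\eta_t(1-\hat x_t^2)+\tfrac32\eta_t^2\\&\le\tfrac34\eta_t(1-\hat z^2)+3\eta_t\sqrt{d_t}+\tfrac32\eta_t^2&&\text{(by Fact A.3)}\\&\le\tfrac34\eta_t(1-\hat z^2)+\tfrac32\eta_t^{2/3}d_t+\tfrac32\big(\eta_t^{4/3}+\eta_t^2\big)&&\text{(by AM-GM).}\end{aligned}$$

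Convexity gives $\phi(z)-\phi(x_t)\le|\hat z|d_t$. Insert both bounds in Theorem 2, subtract $\frac\mu2\sum_td_t^2$, and maximize over each $d_t$. This yields

$$V_T(z)\le\sum_{t=1}^T\Big(\tfrac34\eta_t(1-\hat z^2)+\frac1{2\mu}\big(|\hat z|b_t+\tfrac32\eta_t^{2/3}\big)^2+\tfrac32\big(\eta_t^{4/3}+\eta_t^2\big)\Big).\tag{4}$$

Monotonicity gives $\sum_t\eta_t\le\int_0^T1/\beta$, and Cauchy–Schwarz gives $\sum_tb_t^2\le\int_0^T(\beta')^2$. Under (2) these integrals equal $2(T/\mu)^{1/3}$ and $3\mu^{2/3}T^{1/3}$. Under (3) they equal $T/B$ and $\pi^2B^2/T$. In both cases,

$$\frac34\int_0^T\frac1\beta=\frac1{2\mu}\int_0^T(\beta')^2=c\,(T/\mu)^{1/3}.$$

The two leading terms of (4) carry the weights $1-\hat z^2$ and $\hat z^2$, so together they are at most $c(T/\mu)^{1/3}$.

Both schedules have $\eta_t=O(t^{-2/3})$ uniformly in $T$. For (3), this follows from $1-\cos\psi\ge2\psi^2/\pi^2$ and $\psi-\sin\psi\le\psi^3/6$. Thus $\sum_t(\eta_t^{4/3}+\eta_t^2)=O(T^{1/9})$, and Cauchy–Schwarz gives $\sum_tb_t\eta_t^{2/3}=O(T^{2/9})$. ∎

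### 5.4 Remarks

A positive combination of $\int(\beta')^2$ and $\int1/\beta$ is the action of a particle moving radially under gravity. This is how we found the schedules. Schedule (2) is the escape orbit, and (3) is the cycloid that comes to rest at time $T$. The proofs do not rely on this interpretation.

## 6 Lower bounds for order-invariant algorithms

Let $\mathcal X=[-1,1]$. The adversary *plays threshold $\theta$* in round $t$ if it sets $g_t=1$ when $x_t>\theta$ and $g_t=-1$ otherwise. Such a round adds

$$|x_t-\theta|-\tfrac\mu2|x_t-\theta|^2\ge0\tag{5}$$

to $V_T(\theta)$. We write $x_t(\theta)$ and $s_t(\theta)$ for the run in which $\theta$ is played in every round.

### 6.1 A counting argument

The idea is as follows. Regret at most $R$ forces $|s_t|=O(\sqrt{RT})$. By (1), the algorithm then has only $O(\sqrt{RT})$ points available in each round. It therefore misses a typical threshold by $\Omega(1/\sqrt{RT})$ per round, which gives $R=\Omega(\sqrt{T/R})$. We state the result for a subinterval, as needed in Section 8.

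**Theorem 5.** *Let $I\subseteq[-\frac12,\frac12]$ be a closed interval of length $2r$, and assume $\mu^2r^2T\ge1$. For every order-invariant algorithm there are $g_1,\dots,g_T\in\{-1,1\}$ and $z\in I$ with*

$$V_T(z)\ge\frac1{16}\Big(\frac{r^2T}\mu\Big)^{1/3}.$$

*In particular, $R_T\ge\frac1{26}(T/\mu)^{1/3}$ whenever $T\ge4/\mu^2$.*

The proof uses a proposition that holds for all algorithms, order-invariant or not.

**Proposition 6.** *Let $|\theta|\le\frac12$, $0<\delta\le\frac14$ and $\tau\le T$.*

*(a) Playing $\theta$ in every round gives $V_T(\theta)\ge\frac14\sum_{t\le T}|x_t(\theta)-\theta|$.*

*(b) Some sign sequence and some $z\in\{\theta-\delta,\theta+\delta\}$ give $V_T(z)\ge\delta|s_\tau(\theta)|-\mu T\delta^2/2$.*

**Proof.** Let $e_t:=x_t(\theta)-\theta$, so $|e_t|\le\frac32$. Part (a) follows from (5).

For (b), choose $z$ so that $(z-\theta)s_\tau(\theta)=\delta|s_\tau(\theta)|$. Play $\theta$ through round $\tau$ and $z$ afterwards. The later rounds contribute non-negatively by (5). For the earlier rounds,

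$$\sum_{t\le\tau}g_t(x_t-z)=\sum_{t\le\tau}|e_t|+\delta|s_\tau(\theta)|,\qquad\frac\mu2(x_t-z)^2\le\frac\mu2(|e_t|+\delta)^2\le|e_t|+\frac{\mu\delta^2}2.\qquad∎$$

**Proof of Theorem 5.** Let $J$ be the middle half of $I$, which has length $r$. Set

$$\delta:=\frac12\Big(\frac r{\mu^2T}\Big)^{1/3},\qquad W:=\mu T\delta.$$

The assumptions give $\delta\le r/2\le\frac14$ and $W\ge1/(2\mu r)\ge1$.

Suppose that $|s_\tau(\theta)|\ge W$ for some $\theta\in J$ and $\tau\le T$. Then Proposition 6(b) yields $z\in I$ with $V_T(z)\ge\mu T\delta^2/2=\frac18(r^2T/\mu)^{1/3}$.

Otherwise, fix $t$. The numbers $s_{t-1}(\theta)$ for $\theta\in J$ lie in $(-W,W)$ and have the same parity. By (1), $x_t(\theta)$ takes at most $2W$ values. For $\theta$ uniform on $J$, Fact A.2 gives $\mathbb E|x_t(\theta)-\theta|\ge r/(8W)$. By Proposition 6(a), some $\theta\in J$ has

$$V_T(\theta)\ge\frac{Tr}{32W}=\frac1{16}\Big(\frac{r^2T}\mu\Big)^{1/3}.\qquad∎$$

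### 6.2 The exact constants

We now show that neither constant in Corollary 4 can be improved.

**Theorem 7** (Minimax regret of order-invariant algorithms). *Fix $\mu\in(0,1]$, and let $\mathcal A$ range over the order-invariant algorithms on $[-1,1]$. Then*

$$\lim_{T\to\infty}\ \inf_{\mathcal A}\frac{R_T(\mathcal A)}{(T/\mu)^{1/3}}=\Big(\frac{9\pi^2}{32}\Big)^{1/3}\approx1.405,\qquad\min_{\mathcal A}\ \limsup_{T\to\infty}\frac{R_T(\mathcal A)}{(T/\mu)^{1/3}}=\frac32.$$

The adversary must collect both kinds of regret from Proposition 6 in the same run. It does so by moving the threshold slowly toward the comparison point. The next lemma, proven in Appendix B, is a sharp form of the counting step.

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there are $\sigma\in(0,1)$ and $\zeta\in(0,h'(\sigma)]$ with the following property. Let $\alpha,\kappa\in[0,\zeta]$, let $s:[-\sigma,\sigma]\to\mathbb Z$ be non-decreasing with constant parity, and let $F:\mathbb Z\to[-1,1]$. Put $e(u):=F(s(u))-h(u)+\alpha u$ and*

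$$Q:=\frac12\int_{-\sigma}^\sigma|e|\Big(1-\alpha-\frac{|e|}2\Big)du,\qquad M:=\frac12\int_{-\sigma}^\sigma u\,s(u)\,du.$$

*Then $Q\ge0$, $M\ge0$ and $Q+\kappa M\ge(1-\varepsilon)\sqrt{2\kappa/3}$.*

Both lower bounds in Theorem 7 follow from one inequality, which averages the regret over horizons.

**Proposition 9.** *Let $\varepsilon$ and $\zeta$ be as in Lemma 8. Let $\omega_1\ge\dots\ge\omega_N>\omega_{N+1}=0$ and $\zeta\ge\alpha_1\ge\dots\ge\alpha_N\ge0$. For $2\le t\le N$, put $\kappa_t:=\omega_{t-1}\alpha_{t-1}/\omega_t-\alpha_t\geq0$. Every order-invariant algorithm satisfies*

$$\sum_{T=1}^N(\omega_T-\omega_{T+1})R_T\ \ge\ (1-\varepsilon)\sum_{t=2}^N\omega_t\sqrt{\tfrac23\min\{\kappa_t,\zeta\}}\ -\ \frac\mu6\sum_{t=1}^N\omega_t\alpha_t^2.\tag{6}$$

**Proof.** For each $u\in[-\sigma,\sigma]$, consider the run that plays $\theta_t(u):=h(u)-\alpha_tu$ in round $t$. Within this proof, $x_t(u)$ and $s_t(u)$ refer to that run. Each $\theta_t$ is non-decreasing because $\alpha_t\le h'(\sigma)$.

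We first show by induction that each $s_t$ is non-decreasing in $u$. Let $u<u'$. If $s_{t-1}(u)<s_{t-1}(u')$, the two sums differ by at least $2$, so one round cannot reverse their order. If they are equal, (1) gives $x_t(u)=x_t(u')$. Then $g_t(u)\ge g_t(u')$, and again $s_t(u)\le s_t(u')$.

Take $z=h(u)$ and $e_t:=x_t-\theta_t$, so that $x_t-z=e_t-\alpha_tu$. The regret of round $t$ satisfies

$$\begin{aligned}v_t(u)&:=g_t(x_t-z)-\tfrac\mu2(x_t-z)^2\\&\ \ge|e_t|\Big(1-\alpha_t-\frac{|e_t|}2\Big)+\alpha_tu(s_t-s_{t-1})-\frac\mu2\alpha_t^2u^2&&\text{(since $\mu\le1$ and $|u|\le1$).}\end{aligned}$$

Let $M_t:=\frac12\int_{-\sigma}^\sigma u\,s_t(u)\,du$, and let $Q_t$ be the quantity $Q$ of Lemma 8 for $(\alpha_t,s_{t-1},F_t)$. Integrating the last display gives

$$\begin{aligned}\frac12\int_{-\sigma}^\sigma\sum_{t=1}^N\omega_tv_t(u)\,du&\ge\sum_{t=1}^N\omega_t\Big(Q_t+\alpha_t(M_t-M_{t-1})-\frac\mu6\alpha_t^2\Big)\\&\ge\sum_{t=2}^N\omega_t\big(Q_t+\kappa_tM_{t-1}\big)-\frac\mu6\sum_{t=1}^N\omega_t\alpha_t^2.\end{aligned}$$

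The second step is summation by parts, with $M_0=0$ and $Q_1,M_N\ge0$. By Lemma 8, the result is at least the right side of (6).

For each $u$, we also have $\sum_t\omega_tv_t(u)=\sum_T(\omega_T-\omega_{T+1})V_T(h(u))$, which is at most the left side of (6). That side is non-negative by (5), and $\sigma<1$, so (6) follows. ∎

**Proof of Theorem 7.** DA is order-invariant, so Corollary 4 gives both upper bounds.

*Unknown horizon.* Suppose $R_T\le c(T/\mu)^{1/3}$ for all large $T$. For $t\le N$, take

$$\omega_t=t^{-1/3},\qquad\alpha_t=\min\{\zeta,(\mu^2t)^{-1/3}\}.$$

Then $\kappa_t\sim\frac23\mu^{-2/3}t^{-4/3}$. As $N\to\infty$, the right side of (6) is

$$\big(\tfrac23(1-\varepsilon)-\tfrac16+o(1)\big)\mu^{-1/3}\ln N.$$

The left side is at most $(c/3+o(1))\mu^{-1/3}\ln N$, since its last term $\omega_NR_N$ is bounded. Hence $c\ge\frac32-2\varepsilon$ for every $\varepsilon$.

*Known horizon.* Let $a:[0,1]\to[0,\infty)$ be non-increasing and Lipschitz. Take $N=T$, $\omega_t=1$ and $\alpha_t=(\mu^2T)^{-1/3}a(t/T)$. For large $T$, all $\alpha_t$ and $\kappa_t$ are at most $\zeta$. By Cauchy–Schwarz,

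$$\sqrt{a\big(\tfrac{t-1}T\big)-a\big(\tfrac tT\big)}\ge\sqrt T\int_{(t-1)/T}^{t/T}\sqrt{-a'}.$$

Insert this in (6), let $T\to\infty$, and then let $\varepsilon\to0$. We obtain

$$\liminf_{T\to\infty}\ \inf_{\mathcal A}\frac{R_T(\mathcal A)}{(T/\mu)^{1/3}}\ge\int_0^1\sqrt{-\tfrac23a'}\ -\ \frac16\int_0^1a^2.\tag{7}$$

Parametrize $[0,1]$ by $\tau=(\psi-\sin\psi)/\pi$, so that $d\tau=\frac2\pi\sin^2(\psi/2)\,d\psi$. Let $a(\tau)=\min\{A,\lambda\cot(\psi/2)\}$, which is Lipschitz for finite $A$. As $A\to\infty$, the two integrals in (7) tend to $\sqrt{2\pi\lambda/3}$ and $\lambda^2$. For $\lambda=(3\pi/2)^{1/3}$, the right side of (7) therefore tends to

$$\tfrac23\lambda^2-\tfrac16\lambda^2=\tfrac12\lambda^2=(9\pi^2/32)^{1/3}.\qquad∎$$

## 7 Stabilized OMD with adaptive learning rates

Stabilized OMD need not be order-invariant. Neither is DA when its learning rate depends on the ordered history, as self-confident rates do. The next theorem shows that the exponent is nevertheless the same.

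**Theorem 10.** *Let $\Phi$ be a mirror map that is $\rho$-strongly convex on $\mathcal X=[-1,1]$, and fix $x_1$. There are $c>0$ and $T_0$, depending only on $\Phi$ and $x_1$, such that the following holds for $T\ge T_0$. Let each $\eta_t$ be any function of $T$ and $g_1,\dots,g_{t-1}$, subject to $\eta_t\ge\eta_{t+1}>0$. Then DA, DS-OMD and PS-OMD all have $R_T\ge cT^{1/3}$.*

**Proof.** By reflection, assume $x_1\le0$. The monotone function $\Phi'$ has a finite derivative at some $\theta\in(\frac14,\frac12)$. Choose $L$ and $\varepsilon\in(0,\frac1{16})$ with

$$|\hat x-\hat\theta|\le L|x-\theta|\ \text{ whenever }|x-\theta|\le2\varepsilon,\qquad 3L\varepsilon\le\rho/8.\tag{8}$$

Let $J:=[\theta-\varepsilon,\theta+\varepsilon]$, and play $\theta$ in every round. We may assume $R_T\le T^{1/3}$ and $T\geq64$. Proposition 6(b) with $\delta=T^{-1/3}$ then gives

$$|s_t|\le\tfrac32T^{2/3}\qquad\forall t\le T.\tag{9}$$

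A small gradient sum can hold the iterate away from $x_1$ only if the learning rate is large. The following claim, proven in Appendix C, makes this precise.

**Claim 11.** *If $t\le T$ and $x_t\in J$, then $\beta_t\le CT^{2/3}$, where $C$ depends only on $\rho$, $L$ and $\varepsilon$.*

Consider a round $t<T$ with $g_t=1$, and suppose first that $x_t,x_{t+1}\in J$. No clipping occurs at these points. For DA and DS-OMD,

$$\beta_{t+1}(\hat x_{t+1}-\hat x_1)=\beta_t(\hat x_t-\hat x_1)-1\le\beta_{t+1}(\hat x_t-\hat x_1)-1.$$

For PS-OMD we have $x_{t+1}\le w_{t+1}\le x_t$, so $\hat x_{t+1}\le\hat w_{t+1}=\hat x_t-\eta_t$. In all three cases, $\hat x_t-\hat x_{t+1}\ge\eta_{t+1}$. By (8) and Claim 11,

$$|x_t-\theta|+|x_{t+1}-\theta|\ge\frac1{LCT^{2/3}}.$$

If $x_t$ or $x_{t+1}$ lies outside $J$, the left side exceeds $\varepsilon$, so the same bound holds for large $T$.

By (9), at least $T/4$ rounds $t<T$ have $g_t=1$ once $T$ is large. Summing over these rounds and applying Proposition 6(a) gives $R_T\ge T^{1/3}/(32LC)$. ∎

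## 8 Restarts

A natural remedy is to move the stabilization point from time to time. We now determine how much this can help.

A *$K$-epoch algorithm* divides the $T$ rounds into $K$ consecutive, possibly empty, epochs. At the start of each epoch it may use the whole ordered history to choose the length of the epoch and an order-invariant algorithm to run during it.

**Theorem 12.** *Let $q:=(\mu^2T)^{1/(2K+1)}$, and assume $q\ge4096$. On $[-1,1]$, the optimal regret of $K$-epoch algorithms satisfies*

$$\frac{Kq}{1000\mu}\le\inf_{\mathcal A}R_T(\mathcal A)\le\frac{11Kq}\mu.$$

*The upper bound is attained by restarted DA and holds in every dimension.*

For fixed $\mu$, the rates for $K=1,2,3,\dots$ are thus $T^{1/3},T^{1/5},T^{1/7},\dots$. Matching Theorem 1 up to a constant factor takes $\Theta(\ln T)$ epochs.

**Proof.** Let epoch $k$ end at round $T_k$ and have length $N_k$, with $T_0=0$.

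*Upper bound.* Take $T_k=\lceil q^{2k+1}/\mu^2\rceil$ for $k\geq1$. Then $N_k$ is within a factor $2$ of $q^{2k+1}/\mu^2$. In each epoch, run DA afresh as in Corollary 3. The first epoch uses $\lambda=\mu^{1/3}/2$. Epoch $k\ge2$ starts at the average $\bar x_{k-1}$ of the iterates of epoch $k-1$ and uses $\lambda^2=\mu^2N_{k-1}/(12N_k^{1/3})$.

Fix $z$, and let $E_k$ be the sum of $\frac\mu4\|x_t-z\|^2$ over epoch $k$. By Jensen's inequality, $E_k\ge\frac\mu4N_k\|\bar x_k-z\|^2$. By Corollary 3, the first epoch contributes at most $6(N_1/\mu)^{1/3}-E_1\le8q/\mu-E_1$ to $V_T(z)$. Epoch $k\ge2$ contributes at most

$$\frac{3\sqrt3}\mu\sqrt{\frac{N_k}{N_{k-1}}}+E_{k-1}-E_k\le\frac{11q}\mu+E_{k-1}-E_k.$$

The terms $E_k$ telescope, which proves the upper bound.

*Lower bound.* Let $\varepsilon:=1/64$, and define

$$U_k:=\max\{q,\mu^2T_k\},\qquad\chi_k:=U_k/U_{k-1},\qquad r_k:=\varepsilon\sqrt{q/U_{k-1}}.$$

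Note that $\prod_k\chi_k=q^{2K}$. Call epoch $k$ *long* if $\chi_k\ge4$. We construct the subgradients and comparison points $z_0=0,z_1,\dots,z_K$ one epoch at a time.

If epoch $k$ is not long, play threshold $z_k:=z_{k-1}$. By (5), $V_{T_k}(z_k)\ge V_{T_{k-1}}(z_{k-1})$.

If it is long, let $I_k$ be an interval of length $2r_k$ with endpoint $z_{k-1}$, on a side where the directional derivative of $V_{T_{k-1}}$ at $z_{k-1}$ is non-negative. Since $V_{T_{k-1}}$ is quadratic with second derivative $-\mu T_{k-1}$,

$$V_{T_{k-1}}(z)\ge V_{T_{k-1}}(z_{k-1})-2\varepsilon^2q/\mu\qquad\forall z\in I_k.$$

The $j$-th long epoch has $r_k\le2^{1-j}\varepsilon$, so $I_k\subseteq[-4\varepsilon,4\varepsilon]$. Also $\mu^2N_k\ge\frac34U_k$, so $\mu^2r_k^2N_k\ge\frac34\varepsilon^2q\chi_k\ge1$. Theorem 5 therefore supplies subgradients and a point $z_k\in I_k$ against which the epoch contributes at least $(\varepsilon^2q\chi_k)^{1/3}/(18\mu)$.

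Adding up the epochs gives

$$\begin{aligned}\mu V_T(z_K)&\ge\frac{(\varepsilon^2q)^{1/3}}{18}\sum_{k=1}^K\big(\chi_k^{1/3}-4^{1/3}\big)-2\varepsilon^2qK\\&\ge\frac{(\varepsilon^2q)^{1/3}}{18}K\big(q^{2/3}-4^{1/3}\big)-2\varepsilon^2qK&&\text{(by AM-GM)}\\&\ge Kq\Big(\frac1{576}-\frac1{2048}\Big)\ge\frac{Kq}{1000}.\qquad∎\end{aligned}$$

## 9 Noisy gradients of a fixed function

The costs used so far were tailored to a deterministic algorithm. We close by showing that the barrier also appears in a simple stochastic problem.

Let $\mu\le\frac12$ and $f_z(x):=\frac\mu2(x-z)^2$ for an unknown $z\in[-1,1]$. In round $t$, the algorithm receives a random $g_t\in\{-1,1\}$ with conditional mean $m_t:=f_z'(x_t)$. Then $\mathbb E\sum_tf_z(x_t)=\mathbb EV_T(z)$. This quantity is $O(\ln T)$ for OMD by Theorem 1, and $O(T^{1/3})$ for DA by Corollary 3.

**Theorem 13.** *Consider a randomized algorithm that is order-invariant for each value of its random seed. If $z$ is uniform on $[-1,1]$, then*

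$$\mathbb E\sum_{t=1}^Tf_z(x_t)\ge\frac1{400}\Big(\frac T\mu\Big)^{1/3}-\frac1{2\mu}.$$

**Proof.** It suffices to treat each seed separately, so assume (1). First fix $z$, and let

$$\Lambda(z):=\mathbb E\sum_{t\le T}m_t^2=2\mu\,\mathbb E\sum_{t\le T}f_z(x_t).$$

Splitting $s_t$ into a martingale and a drift gives $\mathbb Es_t^2\le2t(1+\Lambda)$.

We show that the law of $s_t$ is spread out. Let $D$ be the relative entropy of $(g_1,\dots,g_T)$ with respect to independent fair signs. A sign with mean $m$ has relative entropy at most $m^2$ with respect to a fair one, so the chain rule gives $D\le\Lambda$.

By (1), $(s_t)$ is a Markov chain, and so is its time reversal. Let $\tilde m_t:=\mathbb E[g_t\mid s_t]$. For fair signs this conditional mean is $-s_t/t$. The chain rule in reverse time and Pinsker's inequality give $D\ge\frac12\sum_t\mathbb E(\tilde m_t+s_t/t)^2$. Since $\sum_{T/2<t\le T}1/t\le1$,

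$$\sum_{T/2<t\le T}\mathbb E\tilde m_t^2\le4\Lambda+4(1+\Lambda)\le8(1+\Lambda).\tag{10}$$

Let $p_t$ be the probability mass function of $s_t$. View $m_t$ as a function of $s_{t-1}$ and $\tilde m_t$ as a function of $s_t$. Considering the two ways of arriving at $s_t=s$ gives

$$2p_t(s)\tilde m_t(s)=p_{t-1}(s+1)\big(1+m_t(s+1)\big)-p_{t-1}(s-1)\big(1-m_t(s-1)\big).$$

Consequently

$$\nu_t(z):=\max_sp_{t-1}(s)\le\frac12\sum_s|p_{t-1}(s+1)-p_{t-1}(s-1)|\le\mathbb E|\tilde m_t|+\mathbb E|m_t|.$$

Together with (10), this yields $\sum_{T/2<t\le T}(\nu_t^2+\mathbb Em_t^2)\le19(1+\Lambda)$.

Now let $z$ be uniform, and put $A:=1+\mathbb E\Lambda(z)$. Some $t\le T$ has $\mathbb E[\nu_t(z)^2+m_t^2]\le38A/T$, and also $\mathbb Es_{t-1}^2\le2AT$. By Markov's inequality, with probability at least $\frac12$,

$$\nu_t(z)\le13\sqrt{A/T},\qquad\mu|F_t(s_{t-1})-z|\le13\sqrt{A/T},\qquad|s_{t-1}|\le3\sqrt{AT}.$$

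The third condition allows at most $7\sqrt{AT}$ values of $s_{t-1}$. For each value, the second confines $z$ to a set of probability at most $13\sqrt{A/T}/\mu$. Given $z$, the first bounds the probability of that value. Therefore

$$\frac12\le7\sqrt{AT}\cdot\frac{169A}{\mu T},$$

so $A\ge(\mu^2T)^{1/3}/200$. The expected total cost is $(A-1)/(2\mu)$, which completes the proof. ∎

We have not determined the optimal leading constant in this stochastic setting, or the analogue of Theorem 7 in dimension two or more.

## Appendix A. Standard facts

**Fact A.1.** *If $x=\Pi(\hat y)$ and $z\in\mathcal X$, then $\Phi(z)-\Phi(x)-\langle\hat y,z-x\rangle\ge D_\Phi(z,x)$.*

This is the optimality condition $\langle\hat x-\hat y,z-x\rangle\ge0$.

**Fact A.2.** *Let $J$ be an interval of length $\ell$. Let $\theta:J\to\mathbb R$ have derivative at least $c>0$, and let the step function $x:J\to\mathbb R$ take at most $k$ values outside a null set. Then*

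$$\int_J\min\Big\{|x-\theta|,\frac{c\ell}{2k}\Big\}\ge\frac{c\ell^2}{4k}.$$

**Proof.** The set where $|x-\theta|>y$ has measure at least $\ell-2ky/c$. Integrate over $0\le y\le c\ell/(2k)$. ∎

**Fact A.3.** *For $u,v\in[-1,1]$, we have $|u^2-v^2|\le2\sqrt{2|h(u)-h(v)|}$.*

**Proof.** Let $d=|u-v|\le2$. Since $h'$ is even and concave, its integral over an interval of length $d$ is smallest on $[1-d,1]$. There it equals $d^2(3-d)/2\ge d^2/2$. Finally, $|u^2-v^2|\le2d$. ∎

## Appendix B. Additional proofs for Section 6

**Proof of Lemma 8.** For $\sigma\in(0,1)$, let $\delta:=(1-h(\sigma))/4$. Since $1-h(\sigma)=\int_\sigma^1h'$, we have $\delta\le h'(\sigma)$. Divide $[-\sigma,\sigma]$ into intervals $J_i$ of a common length $\ell\le\delta^2$. Set

$$\zeta:=(\delta\ell)^2\le\delta,\qquad c_i:=\min_{u\in J_i}(\sigma^2-u^2).$$

Let $n_i$ be the number of jumps of $s$ in the interior of $J_i$.

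We first bound $M$. A constant added to $s$ does not change $M$. A jump of size $\Delta\ge2$ at $u_0$ contributes $\Delta(\sigma^2-u_0^2)/2$ to $2M$. Hence

$$2M\ge\sum_ic_in_i\ge0.$$

Next we bound $Q$. Let $\theta(u):=h(u)-\alpha u$. Since $\alpha\le h'(\sigma)$, we have $\theta'(u)\ge\frac32(\sigma^2-u^2)$, which is at least $\frac32c_i$ on $J_i$. In particular $|\theta|\le h(\sigma)$, so $|e|\le2-4\delta$.

The factor $1-\alpha-|e|/2$ is therefore at least $\delta$ everywhere, and at least $1-2\delta$ where $|e|\le\delta$. It follows that

$$|e|\big(1-\alpha-|e|/2\big)\ge(1-2\delta)\min\{|e|,\delta^2\}\ge0.$$

On $J_i$, the function $F\circ s$ takes at most $n_i+1$ values outside a null set. Since $\ell\le\delta^2$, Fact A.2 gives

$$\int_{J_i}\min\{|e|,\delta^2\}\ge\frac{3c_i\ell^2}{8(n_i+1)}.$$

This is also trivially true when $c_i=0$. Combining the bounds,

$$\begin{aligned}2(Q+\kappa M)&\ge(1-2\delta)\sum_ic_i\Big(\frac{3\ell^2}{8(n_i+1)}+\kappa(n_i+1)-\kappa\Big)\\&\ge(1-2\delta)\sum_ic_i\big(\ell\sqrt{3\kappa/2}-\kappa\big)&&\text{(by AM-GM)}\\&\ge(1-2\delta)(1-\delta)\sqrt{3\kappa/2}\,\sum_ic_i\ell&&\text{(since $\sqrt\kappa\le\delta\ell$).}\end{aligned}$$

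The Riemann sum $\sum_ic_i\ell$ is at least $\frac43\sigma^3-4\ell$. As $\sigma\to1$, both $\delta$ and $\ell$ tend to $0$. Because $\frac23\sqrt{3\kappa/2}=\sqrt{2\kappa/3}$, any $\sigma$ close enough to $1$ proves the lemma. ∎

## Appendix C. Additional proofs for Section 7

**Proof of Claim 11.** Fix $t\le T$ with $x_t\in J$. By strong convexity, $\hat x_t-\hat x_1\ge\rho/8$.

*DA.* Since $x_t$ is not clipped, $\beta_t(\hat x_t-\hat x_1)=s_{t-1}$. The claim follows from (9).

*DS-OMD.* Let $P_j:=\beta_j(\hat x_j-\hat x_1)$. If $x_{j+1}>x_1$, clipping cannot have raised the iterate, so $P_{j+1}\le P_j-g_j$. Let $\tau<t$ be the last round before $t$ with $x_\tau\le x_1$. Then $P_\tau\le0$, and (9) gives $P_t\le s_{t-1}-s_{\tau-1}\le3T^{2/3}$.

*PS-OMD.* Whenever $x_{j+1}>x_1$, the update gives

$$\beta_{j+1}(x_{j+1}-x_1)=\beta_j(w_{j+1}-x_1),\qquad\hat x_{j+1}\le\hat w_{j+1}\le\hat x_j-\eta_jg_j.\tag{11}$$

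Define

$$p(x):=\Phi'(x)-\Phi'(\theta-2\varepsilon),\qquad P_j:=\beta_jp(x_j),\qquad J':=(\theta-2\varepsilon,\theta+\varepsilon].$$

By (8), $p(x)\le3L\varepsilon\le\rho(x-x_1)$ on $J'$. If $x_{j+1}\in J'$, then

$$\begin{aligned}P_j-g_j&\ge\beta_jp(w_{j+1})&&\text{(by (11))}\\&\ge\beta_jp(x_{j+1})+\rho\beta_j(w_{j+1}-x_{j+1})&&\text{(strong convexity)}\\&=\beta_jp(x_{j+1})+\rho\,b_{j+1}(x_{j+1}-x_1)&&\text{(by (11))}\\&\ge P_{j+1}.\end{aligned}$$

Let $\tau<t$ be the last round before $t$ with $x_\tau\notin J'$. It exists because $x_1\notin J'$. By (9), $P_t\le P_\tau+3T^{2/3}$. If $x_\tau\le\theta-2\varepsilon$, then $P_\tau\le0$.

Otherwise $x_\tau>\theta+\varepsilon$. Let $i<\tau$ be the last round before $\tau$ with $x_i\le\theta$. Then (11) applies for $i\le j<\tau$, and $g_j=1$ for $i<j<\tau$. Thus both $x_j$ and $\beta_j(x_j-x_1)$ are non-increasing for $i<j\le\tau$. It follows that

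$$\hat x_\tau\le\hat\theta+\eta_i,\qquad\beta_\tau(x_\tau-x_1)\le\beta_i(w_{i+1}-x_1)\le2\beta_i.$$

The first inequality forces $\eta_i\ge\rho\varepsilon$, and the second gives $\beta_\tau\le8\beta_i$. Hence

$$P_\tau\le8\beta_i\big(p(\theta)+\eta_i\big)\le16L/\rho+8.$$

In either case, $P_t\le3T^{2/3}+16L/\rho+8$. Since $p(x_t)\ge\rho\varepsilon$, the claim follows. ∎
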